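# A Gaussian Coupling Simplifies the Theory of Semi-paired Association Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The Semi-paired Association Test (SAT) of Gong et al. calibrates a kernel independence test with the help of subjects observed in only one modality. Its main guarantee, their Theorem 1, says that the estimated null distribution is consistent and that its variance concentrates at rate $m^{-1/2}$, where $m$ counts paired and unpaired observations together. We prove this theorem from one Gaussian covariance identity and one counting argument, without comparing any empirical eigenvalue with a population eigenvalue. The proof drops a summability hypothesis and lowers the constants. We also examine their Theorem 2, on power. As an inequality between exact rejection probabilities it is false at every significance level. We prove its normal-approximation form at all levels up to $0.083$.

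---

Biomedical cohorts often hold many measurements of each of two modalities, but few subjects with both. The limiting null law of the kernel independence test (KIT) [2, 3] is a weighted sum of centered chi-square variables, and its weights depend only on the two marginals. Gong et al. [1] therefore estimate the weights from all subjects.

Earlier justifications of such estimates go through the eigenvalues. Gretton et al. [4] treated the two-sample test by matching sorted eigenvalues, using trace-norm convergence and a generalized Hoffman–Wielandt inequality. Gong et al. extended that argument to products of eigenvalues. Edelmann [5] recently obtained almost sure consistency from the empirical spectra assuming only finite traces, so our weaker hypothesis is not itself new. His theorem states no rate. Sorted spectra are also compared in [6]. The shortest route we know from existing components couples the two series term by term [7] and then applies the $\ell^2$ Hoffman–Wielandt inequality, as in [8].

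This note has two parts. The first removes the eigenvalue comparison: we evaluate the empirical and population quadratic forms on the same Gaussian process, each in its own eigenbasis. For the variance, a single average of numbers in $[0,1]$ replaces the three expansions in [1]. The second part corrects the power comparison.

The tools are classical. The Gaussian identity is the isometry of the second Wiener chaos [9, Section 2.7], which we rederive. Writing a sample covariance as an average over pairs goes back at least to Hoeffding [10]. Bounded differences [11] are a standard tool for empirical covariance operators [12]. Our contribution to Theorem 1 is the shorter argument assembled from them.

## Results

### Theoretical Framework

Theorem 1 is proved in full in Section S1. Table 1 shows what the proof replaces.

**Table 1:** Ingredients of the two proofs.

| Step | Gong et al. [1] | Section S1 |
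|---|---|---|
| Comparing null laws | Square-root splitting, Cauchy–Schwarz, Hoffman–Wielandt | One covariance identity |
| Convergence of covariances | Trace-norm convergence theorem | Law of large numbers in a Hilbert space |
| Variance bound | Three U-statistics, with $O(1/m)$ terms omitted | One bounded average, with no term omitted |
| Constant under the root | $864\log(12/\delta)$ | $512\log(4/\delta)$ |

### Power Comparison

Theorem 2 of [1] compares KIT with the same test applied to leading principal components. Its displayed inequality points in the opposite direction to the conclusion of its proof. Section S3 shows that neither direction holds in general for exact powers.

The argument in [1] actually compares normal approximations to the powers. It assumes that deleting centered chi-square terms lowers a quantile, which can fail. Section S2 proves this step, and hence the comparison, for $\alpha\le0.083$.

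## Discussion

A centered Gaussian quadratic form depends isometrically on its operator, up to a factor $\sqrt2$. Convergence of covariance operators therefore passes directly to the null laws. Eigenvalues are needed to simulate these laws, but not to compare them. The only probabilistic theorems we quote for Theorem 1 are the strong law of large numbers and McDiarmid's inequality.

Our power result is weaker than the literal claim of [1], as the counterexample requires. Like the proof in [1], it treats the principal subspaces and critical values as known. We do not determine whether exact powers are ordered for a fixed alternative and all sufficiently large samples, and we do not claim that $0.083$ is optimal.

## Method

### Kernel Independence Test (KIT)

Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$ and $l(y,y')=\langle\psi(y),\psi(y')\rangle$. The features $\phi(X)$ and $\psi(Y)$ take values in separable real Hilbert spaces and have finite second moments. Their covariance operators $C_X$ and $C_Y$ have decreasing eigenvalues $\eta_j$ and $\lambda_i$.

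Given $n$ pairs, put $K_{ij}=k(x_i,x_j)$ and $L_{ij}=l(y_i,y_j)$. The unbiased KIT statistic is
$$\hat I_n=\operatorname{avg}K_{ij}L_{ij}-2\operatorname{avg}K_{ij}L_{ia}+\operatorname{avg}K_{ij}L_{ab},\tag{1}$$
where each average runs over distinct indices. The test compares $n\hat I_n$ with an upper quantile of
$$\check I=\sum_{i,j}\lambda_i\eta_j(z_{ij}^2-1),$$
where the $z_{ij}$ are independent standard normal variables.

### Semi-paired Association Test

**Estimating the Null Distribution.** Let $x_1,x_2,\dots$ be i.i.d. copies of $X$, and let $y_1,y_2,\dots$ be i.i.d. copies of $Y$. The dependence between the two sequences is arbitrary, so any fixed pattern of pairing is allowed. With $\phi_i=\phi(x_i)$ and sample mean $\bar\phi$, set
$$\hat C_X=\frac1{m-1}\sum_{i=1}^m(\phi_i-\bar\phi)(\phi_i-\bar\phi)^\top,$$
where $uu^\top$ is the operator $v\mapsto\langle u,v\rangle u$. This is the estimator in [1, Eq. (17)]. Define $\hat C_Y$ likewise. Their eigenvalues give
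$$\check I_m=\sum_{i,j}\hat\lambda_i\hat\eta_j(z_{ij}^2-1),$$
with the $z_{ij}$ independent of the data.

**Theorem 1 (Informal).** *The law of $\check I_m$ tends to that of $\check I$. The means agree, and for bounded kernels the variances differ by $O_p(m^{-1/2})$.*

**Comparing Test Power.** SAT also projects the features on their leading principal components before computing (1). Call the resulting statistic $\hat I_n'$.

**Theorem 2 (Informal).** *In a Gaussian factor model, at any level up to $0.083$, projection does not decrease the normal approximation to the power.*

---

# Supplementary Information

## S1. Proof of Theorem 1

Norms and inner products of operators are Hilbert–Schmidt, so $\langle uu^\top,vv^\top\rangle=\langle u,v\rangle^2$. The tensor product of two positive Hilbert–Schmidt operators satisfies $\|S\otimes T\|=\|S\|\|T\|$, and its eigenvalues are the products of theirs. We write $\mathbb E_z$ and $\mathbb V_z$ for mean and variance over the auxiliary Gaussian variables, with the data fixed.

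**Theorem 1 (Formal).**

*(1) Almost surely, the law of $\check I_m$ given the data converges weakly to the law of $\check I$. In particular, $\check I_m\xrightarrow{D}\check I$.*

*(2) We have $\mathbb E_z\check I_m=\mathbb E_z\check I=0$. Suppose that the kernels take values in $[0,1]$, that $\|C_X\|^2\le\kappa_X$, and that $\|\hat C_Y\|^2\le\kappa_Y$. For every $\mathbb P_{XY}$, $m\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\mathbb V_z(\check I_m)-\mathbb V_z(\check I)|\le\sqrt{\frac{512\max(\kappa_X^2,\kappa_Y^2)\log(4/\delta)}{m}}.$$

**Proof.** (1) Take an orthonormal basis $(e_a)$ of the tensor product of the feature spaces and independent standard normal variables $(z_a)$. Put $g(u)=\sum_a\langle u,e_a\rangle z_a$. These variables are jointly Gaussian, with $\mathbb E_z\,g(u)g(v)=\langle u,v\rangle$. For a positive Hilbert–Schmidt operator with spectral decomposition $S=\sum_is_iu_iu_i^\top$, define
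$$Q(S)=\sum_is_i\big(g(u_i)^2-1\big).$$
The $g(u_i)$ are independent standard normal variables, so the series converges in $L^2$ and has mean zero. For the same reason, $Q(C_Y\otimes C_X)$ has the law of $\check I$, and, given the data, $Q(\hat C_Y\otimes\hat C_X)$ has the law of $\check I_m$.

The squares of two jointly Gaussian standard variables with correlation $\rho$ have covariance $2\rho^2$. Hence, for a second such operator $T=\sum_jt_jv_jv_j^\top$,
$$\mathbb E_z\,Q(S)Q(T)=2\sum_{i,j}s_it_j\langle u_i,v_j\rangle^2=2\langle S,T\rangle.\tag{2}$$
Expanding a square gives
$$\mathbb E_z\big(Q(\hat C_Y\otimes\hat C_X)-Q(C_Y\otimes C_X)\big)^2=2\|\hat C_Y\otimes\hat C_X-C_Y\otimes C_X\|^2.\tag{3}$$

The strong law of large numbers says that averages of i.i.d. elements of a separable Hilbert space, with integrable norm, converge almost surely to their mean [13, Corollary 7.10]. Apply it to $\phi_i$ and to $\phi_i\phi_i^\top$, whose norm is $\|\phi_i\|^2$. Almost surely,
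$$\hat C_X=\frac m{m-1}\Big(\frac1m\sum_i\phi_i\phi_i^\top-\bar\phi\bar\phi^\top\Big)\longrightarrow C_X,$$
and likewise $\hat C_Y\to C_Y$. Thus (3) tends to zero almost surely, and convergence in $L^2$ implies convergence in law. Dominated convergence gives the unconditional statement.

(2) We have seen that both means vanish. By (2),
$$\mathbb V_z(\check I_m)-\mathbb V_z(\check I)=2\|\hat C_Y\|^2\big(\|\hat C_X\|^2-\|C_X\|^2\big)+2\|C_X\|^2\big(\|\hat C_Y\|^2-\|C_Y\|^2\big).\tag{4}$$
We bound the two differences with the following inequality.

**Theorem S1 (McDiarmid [11]).** *Let $F$ be a function of $m$ independent variables that changes by at most $c$ when one variable is changed. Then $\mathbb P(|F-\mathbb EF|>t)\le2\exp(-2t^2/(mc^2))$ for all $t>0$.*

For each two-element subset $e=\{i,j\}$ of $\{1,\dots,m\}$, let $h_e=\frac12(\phi_i-\phi_j)(\phi_i-\phi_j)^\top$. Then $\mathbb Eh_e=C_X$ and $\hat C_X=\operatorname{avg}_eh_e$, so
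$$F:=\|\hat C_X\|^2=\operatorname{avg}_{e,f}\langle h_e,h_f\rangle,$$
where all ordered pairs $(e,f)$ are included. Since $0\le k\le1$, we have $\|h_e\|=\frac12\|\phi_i-\phi_j\|^2\le1$. Each term of $F$ is a square and hence lies in $[0,1]$. So does $\|C_X\|^2$.

A given index belongs to a fraction $2/m$ of the subsets $e$. This has two consequences.

- At most a fraction $4/m$ of the pairs $(e,f)$ intersect. Every other term has mean $\|C_X\|^2$ by independence. Hence $|\mathbb EF-\|C_X\|^2|\le4/m$.
- At most a fraction $4/m$ of the terms involve a given observation. Hence Theorem S1 applies with $c=4/m$.

Take $t=\sqrt{8\log(4/\delta)/m}$, which is at least $4/m$ because $m\ge2$. With probability at least $1-\delta/2$,
$$\big|\|\hat C_X\|^2-\|C_X\|^2\big|\le t+4/m\le2t.$$
The same holds for $Y$. By a union bound, with probability at least $1-\delta$ the absolute value of (4) is at most $8t\max(\kappa_X,\kappa_Y)$. This is the stated bound. ∎

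**Comparison of hypotheses.** Part (1) of [1] assumes $\sum_{i,j}\sqrt{\lambda_i\eta_j}<\infty$. This forces both traces to be finite, which is our second-moment assumption, unless one covariance is zero. In that case $\check I_m=\check I=0$.

In part (2), the constants $\kappa_X,\kappa_Y$ are those defined after [1, Eq. (24)]. The normalization of the kernels is implicit in [1], whose Eq. (22) applies Hoeffding's inequality with range one to products of kernel values. For other bounded kernels, if squared feature distances are at most $2b$, our proof gives the bound multiplied by $b^2$.

Some boundedness assumption is necessary. Take $m=2$, let $\phi(X)$ be standard normal, and let $\psi(Y)$ be an independent fair coin. The upper $\delta$-quantile of $\mathbb V_z(\check I_2)$ then grows like $\log^2(1/\delta)$, which violates the bound for any constants.

**A rate for the whole law.** For kernels with values in $[0,1]$, the first count gives $\mathbb E\|\hat C_X-C_X\|^2=\mathbb EF-\|C_X\|^2\le4/m$. The norm in (3) is at most $\|\hat C_X-C_X\|+\|\hat C_Y-C_Y\|$. The expected squared 2-Wasserstein distance between the estimated and limiting null laws is therefore at most $32/m$.

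## S2. Proof of Theorem 2

The factor model of [1] is
$$\phi(X)=\mathbf AZ_x+n_x\in\mathbb R^q,\qquad\psi(Y)=\mathbf BZ_y+n_y\in\mathbb R^p.\tag{5}$$
The factors $Z_x$ and $Z_y$ are standard normal vectors of dimensions $r_X\le q$ and $r_Y\le p$. The noises are centered Gaussian vectors with covariances $\sigma_X^2\mathbf I$ and $\sigma_Y^2\mathbf I$, independent of each other and of $(Z_x,Z_y)$.

Put
$$C_{XY}=\mathbb E\,\phi(X)\psi(Y)^\top,\qquad I=\|C_{XY}\|^2,\qquad\zeta=\mathbb V\big(\phi(X)^\top C_{XY}\psi(Y)\big),$$
and let $c_\alpha$ be the upper $\alpha$-quantile of $\check I$. The proof in [1] replaces the law of $\sqrt n(\hat I_n-I)$ by its limit $\mathcal N(0,4\zeta)$. This replaces the power $\mathbb P(n\hat I_n>c_\alpha)$ by
$$\pi_n=\Phi\Big(\frac{nI-c_\alpha}{2\sqrt{n\zeta}}\Big).$$
As in [1, Eq. (38)], let $P_X$ and $P_Y$ project on the leading $r_X$ and $r_Y$ eigenvectors of $C_X$ and $C_Y$. Primes denote the quantities computed from $P_X\phi(X)$ and $P_Y\psi(Y)$.

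**Theorem 2 (Formal).** *In model (5), suppose $\zeta>0$ and $0<\alpha\le\mathbb P(\chi_1^2>3)=0.0832\ldots$. Then $I'=I$, $\zeta'=\zeta$ and $c'_\alpha\le c_\alpha$. Consequently $\pi_n'\ge\pi_n$ for every $n$.*

**Proof.** We start with a tail comparison. Its method, differentiating in a weight and locating a mode, comes from [14, 15]. Bounds on the mode of the kind used here go back to [16].

**Lemma S1.** *Let $S_w=\sum_{i=1}^dw_i(z_i^2-1)$, with $w_1>0$ fixed. For $x\ge2w_1$, the probability $\mathbb P(S_w>x)$ is nondecreasing in each of $w_2,\dots,w_d\in[0,w_1]$.*

*Proof.* Consider a finite sum $T=\sum_ja_jz_j^2$ with at least three terms and all $a_j>0$. Its density $f$ is continuous and vanishes at infinity. Every self-decomposable law on a half-line, in particular every finite convolution of gamma laws, is unimodal [17]. So $f$ is unimodal.

Multiplying the $\chi_1^2$ density by its argument gives the $\chi_3^2$ density. Therefore
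$$tf(t)=\sum_ja_j\,\mathbb Ef(t-a_j\chi_2^2)\le(\mathbb ET)\max f.$$
Every maximizer of $f$ is thus at most $\mathbb ET$, so $f$ is nonincreasing to the right of the mean.

Now let $G$ be smooth, with $G'\ge0$ compactly supported in $(x,\infty)$. For $0<w_i\le w_1$, Gaussian integration by parts and the same density relation give
$$\frac{\partial}{\partial w_i}\mathbb EG(S_w)=\mathbb E\big[(z_i^2-1)G'(S_w)\big]=2w_i\,\mathbb E\big[z_i^2G''(S_w)\big]=2w_i\,\mathbb EG''(S_w+w_i\chi_2^2),$$
where $\chi_2^2$ is independent of $S_w$. The variable $S_w+w_i\chi_2^2$ is a translate of a sum $T$ as above, and its mean is $2w_i\le x$. Its density $\tilde f$ is therefore nonincreasing on the support of $G'$. The last expectation equals $-\int G'\,d\tilde f\ge0$. So $\mathbb EG(S_w)$ is nondecreasing in $w_i\in[0,w_1]$. Let $G$ tend boundedly to the indicator of $(x,\infty)$. ∎

We return to the theorem. Since $C_X=\mathbf A\mathbf A^\top+\sigma_X^2\mathbf I$, we have $P_X\mathbf A=\mathbf A$. Similarly $P_Y\mathbf B=\mathbf B$. Thus
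$$C_{XY}=\mathbf A\,\mathbb E[Z_xZ_y^\top]\,\mathbf B^\top=P_XC_{XY}P_Y,$$
which gives $I'=I$ and $\zeta'=\zeta$.

The sum $\check I'$ arises from $\check I$ by setting some weights to zero and keeping the largest, $w_1=\lambda_1\eta_1$. By Lemma S1,
$$\mathbb P(\check I'>2w_1)\ge\mathbb P\big(w_1(z_1^2-1)>2w_1\big)\ge\alpha,$$
so $c_\alpha'\ge2w_1$. The lemma now applies at $x=c_\alpha'$ and gives $\mathbb P(\check I>c_\alpha')\ge\mathbb P(\check I'>c_\alpha')=\alpha$. Hence $c_\alpha\ge c_\alpha'$. ∎

A restriction on $\alpha$ is needed. Take $p=r_X=r_Y=1$, $q=2$, $Z_x=Z_y$, $\mathbf B\ne0$ and $\lambda_1=\eta_1=1$. Then $c'_{1/2}=-0.545\ldots$, whereas $c_{1/2}\to2\log2-2=-0.613\ldots$ as $\eta_2\uparrow1$. For $\eta_2$ near $1$, the comparison at $\alpha=1/2$ is reversed.

## S3. A Counterexample for Exact Power

**Proposition S1.** *For every $\alpha\in(0,1)$, the difference*
$$\mathbb P(n\hat I_n'>c_\alpha')-\mathbb P(n\hat I_n>c_\alpha)$$
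*takes both signs as $n$ and the jointly Gaussian alternative in (5) vary.*

The construction exploits the failure of log-concavity of the $\chi_1^2$ density. The link between log-concavity and dispersion under added noise is classical [18].

**Proof.** Use linear kernels. Fix $s,\tau>0$, take $d$ large, and set $\epsilon=\tau/\sqrt{2d}<1/2$. Choose
$$p=r_Y=1,\qquad\mathbf B=1/\sqrt2,\qquad\sigma_Y^2=1/2,$$
$$q=d+2,\qquad r_X=2,\qquad\mathbf A=(\sqrt{1-\epsilon}\,e_1,\ \sqrt\epsilon\,e_2),\qquad\sigma_X^2=\epsilon.$$
For large $n$, let $(Z_x,Z_y)$ be jointly Gaussian, with $Z_y$ having correlations $0$ and $\sqrt{2s/(n\epsilon)}$ with the two coordinates of $Z_x$. Then
$$C_Y=1,\qquad C_X=\operatorname{diag}(1,2\epsilon,\epsilon,\dots,\epsilon),\qquad C_{XY}=\sqrt{s/n}\,e_2.$$

First let $n\to\infty$. Expand the sums over distinct indices in (1) by inclusion–exclusion. An unmerged index contributes $\sum x_i$, $\sum y_i$ or $\sum y_ix_i$, each of which is $O_p(\sqrt n)$. A block of merged indices contributes $O_p(n)$. The last two averages in (1) are therefore $O_p(n^{-3/2})$ and $O_p(n^{-2})$, so
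$$n\hat I_n=\frac1{n-1}\Big(\Big\|\sum_iy_ix_i\Big\|^2-\sum_iy_i^2\|x_i\|^2\Big)+o_p(1).$$
Each moment of $(X,Y)$ is bounded in $n$. Lyapunov's theorem gives $n^{-1/2}\sum y_ix_i\xrightarrow{D}\mathcal N(\sqrt s\,e_2,C_X)$. Chebyshev's inequality gives $n^{-1}\sum y_i^2\|x_i\|^2\to\operatorname{tr}C_X$ in probability. Consequently,
$$n\hat I_n\xrightarrow{D}(z_1^2-1)+\big((\sqrt{2\epsilon}\,z_2+\sqrt s)^2-2\epsilon\big)+\epsilon\sum_{j=3}^{d+2}(z_j^2-1).$$
The limit of $n\hat I_n'$ is the same without the last sum. Setting $s=0$ gives the laws that define $c_\alpha$ and $c_\alpha'$.

Next let $d\to\infty$. The middle term tends to $s$, and the last sum tends in law to $\mathcal N(0,\tau^2)$. For independent standard normal variables $z,z'$, define
$$H_\tau(t)=\mathbb P(z^2+\tau z'>t),\qquad H_\tau(t_\tau)=\alpha,\qquad\beta(\tau)=H_\tau(t_\tau-s).$$
The limit laws have continuous distribution functions, strictly increasing on their supports, so quantiles and rejection probabilities converge. The iterated limits of the projected and unprojected powers are $\beta(0)$ and $\beta(\tau)$, respectively.

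If $s>t_0$, then $\beta(0)=1>\beta(\tau)$.

If $0<s<t_0$, let $f$ be the $\chi_1^2$ density. Apply Taylor's formula to $H_\tau(t)=\mathbb EH_0(t-\tau z')$, noting that $\mathbb P(|\tau z'|>t/2)=o(\tau^2)$. As $\tau\to0$,
$$H_\tau(t)=H_0(t)-\tfrac12\tau^2f'(t)+o(\tau^2)$$
uniformly on compact subsets of $(0,\infty)$. Hence $t_\tau=t_0-\frac12\tau^2f'(t_0)/f(t_0)+o(\tau^2)$. Since $f'(t)/f(t)=-\frac12-\frac1{2t}$,
$$\beta(\tau)-\beta(0)=\frac{\tau^2}{4}f(t_0-s)\Big(\frac1{t_0-s}-\frac1{t_0}\Big)+o(\tau^2),$$
which is positive for small $\tau$.

In either case, fix $s$ and $\tau$ giving the strict inequality, and then take $d$ and finally $n$ sufficiently large. ∎
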